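# A Smoothing Conjugate Gradient Method with an Optimal Local Linear Rate for Semismooth Complementarity Problems under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we give a smoothing conjugate gradient method of Dai–Yuan type for complementarity problems with a locally Lipschitz mapping. For a standard class of smoothing functions and a bounded level set, it retains the subsequential stationarity established by Chu, Du and Su for their method. Suppose that the restart points accumulate at an isolated solution where the smoothing is semismooth and a local error bound holds. We prove that the whole sequence then converges and, after an initial phase, reaches accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. Here $\kappa$ is a condition number formed from the constants of the smoothing and of the error bound. Monotonicity, differentiability, strict complementarity and nonsingularity are not required, and some nonisolated solutions are covered. The order in $\kappa$ is optimal among dimension-independent bounds for deterministic first-order methods. For piecewise affine mappings with exponential smoothing, the iterates converge R-linearly whenever the residual tends to zero.

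**Keywords:** smoothing conjugate gradient method; nonsmooth complementarity problems; Fischer–Burmeister function; error bound; optimal linear convergence

## 1. Introduction

Let $F:R^n\to R^n$ be locally Lipschitz continuous. We study the problem of finding $x$ such that

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0 \tag{1}$$

and we write $S$ for its solution set. Conjugate gradient methods suit large instances of this problem because they store only a few vectors. Chu, Du and Su [1] combined smoothing, the Dai–Yuan parameter and an Armijo-type line search. Their main theorem states that the smoothing parameter tends to zero and that the smoothed gradients tend to zero along a subsequence. It gives neither convergence of the iterates nor a rate. For background and related smoothing methods, see [2–5].

Fast rates are known for Newton-type methods, which solve a linear system or a linear program at each step (such as [6–8]). The closest first-order result that we know is due to Charisopoulos and Davis [9]. For an $L$-Lipschitz, uniformly semismooth residual with error bound constant $\gamma$, they show that Polyak's subgradient method locally needs $O((L/\gamma)^2\log(1/\varepsilon))$ steps. They also give a superlinear method, whose steps use up to $n$ subgradients and $O(n^3)$ operations. Smoothing with restarts accelerates sharp convex problems (see [10,11]), but the merit function of Problem (1) can be nonconvex in every neighborhood of a solution.

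In this paper, we show that acceleration is possible nevertheless. We modify the method of [1] and retain its conclusion (Theorem 1). Under semismoothness, an error bound and, for nonisolated solutions, a condition on the degenerate indices, the whole sequence converges locally with the bound

$$O\big(\kappa\log(1/\varepsilon)\big),\qquad \kappa=\sqrt{1+L^2+K}\,/\,\gamma$$

on the number of iterations (Theorem 2). Here $L$ bounds the smoothed Jacobians and $K$ measures the curvature of the smoothing. Thus the dependence on $1/\gamma$ is linear instead of quadratic. The price is the constant $K$, which is negligible for smooth $F$ but may grow with $n$ in general. Theorem 3 gives R-linear convergence in two further cases, provided that the residual tends to zero. Theorem 4 gives a matching lower bound in $\kappa$.

The main new step is Lemma 4. When the smoothing parameter is comparable to the residual, it yields a star-convexity inequality for the smoothed merit function. At the same scale, the curvature of that function is bounded above independently of the parameter.

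The tools for exploiting these two facts are known. Acceleration under star-convexity-type inequalities is developed in [12,13], building on Nemirovski's conjugate gradient method. Our bisection follows [13], and our coupling of two kinds of steps is in the spirit of [14]. Safeguarded conjugate gradient steps appear in [15], and their relation to Polyak steps appears in [16]. Tying the smoothing parameter to the residual is standard for smoothing Newton methods (see [17]).

**Definition 1** (see [5]). A mapping $\tilde F:R^n\times[0,\infty)\to R^n$ is a smoothing function of $F$ if $\tilde F(\cdot,\mu)$ is continuously differentiable for $\mu>0$ and $\tilde F(x,\mu)\to\tilde F(x,0)=F(x)$ as $\mu\downarrow0$. Its Jacobian with respect to $x$ is denoted by $J_\mu(x)$.

We use the Fischer–Burmeister function $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ (see [18]), which vanishes exactly when $\min\{a,b\}=0$. For $u\ne0$ we have $\nabla\varphi(u)=u/\|u\|-(1,1)^T$, and we set $\nabla\varphi(0)=-(1,1)^T$. Both partial derivatives lie in $[-2,0]$, and they are negative where $\varphi\neq0$. Moreover (see [2]),

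$$\varphi(u)=\nabla\varphi(u)^Tu,\qquad \|\nabla\varphi(u)\|^2\le6,\qquad |\varphi(a,b)|\ge\tfrac12|\min\{a,b\}| \tag{2}$$

The function $\psi=\varphi^2/2$ is continuously differentiable. Off the origin, its Hessian $\nabla\varphi\nabla\varphi^T+\varphi\nabla^2\varphi$ has norm at most $6+\sqrt6$. Hence $\nabla\psi$ is Lipschitz with constant $12$, and, unlike [1], we smooth only $F$. Let

$$H_\mu(x)=\big(\varphi(x_i,\tilde F_i(x,\mu))\big)_{i=1}^n,\qquad \Psi_\mu(x)=\tfrac12\|H_\mu(x)\|^2,\qquad H=H_0$$

Let $D_a$ and $D_b$ be the diagonal matrices of the partial derivatives of $\varphi$ at the points $(x_i,\tilde F_i(x,\mu))$. Then

$$\nabla\Psi_\mu(x)=V_\mu(x)^TH_\mu(x),\qquad V_\mu(x)=D_a+D_bJ_\mu(x) \tag{3}$$

Norms are Euclidean, and $B(x,\rho)$ is a closed ball.

Section 2 presents the method and its convergence analysis. Section 3 contains examples and the lower bound, and Section 4 concludes.

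## 2. The Accelerated Smoothing Conjugate Gradient Method and its Convergence

Besides $x_k$ and $\mu_k$, the method keeps an auxiliary point $z_k$. Denote

$$g_k=\nabla\Psi_{\mu_k}(x_k),\quad h_k=\|H_{\mu_k}(x_k)\|,\quad \ell_k=h_k^2-75\mu_k^2,\quad s_k=z_k-x_k$$

The search direction and the next auxiliary point are

$$d_k=-g_k+\beta_ks_k,\qquad \beta_k=\frac{\|g_k\|^2}{g_k^Ts_k+\ell_k} \tag{4}$$

$$z_{k+1}=x_k+d_k/\beta_k=z_k-g_k/\beta_k \tag{5}$$

This is the Dai–Yuan formula [19], with $s_k$ as the previous direction and $\ell_k$ in place of $-g_{k-1}^Ts_k$. As a safeguard, we compute $y_k=x_k-\alpha_kg_k$, where $\alpha_k$ is the largest of the numbers $2^{-i}\ell_k/\|g_k\|^2$, $i=0,1,\dots$, that satisfies the Armijo condition

$$\Psi_{\mu_k}(x_k-\alpha_kg_k)\le\Psi_{\mu_k}(x_k)-\tfrac12\alpha_k\|g_k\|^2 \tag{6}$$

For the current $\mu$, a point $x^+$ of the segment $[y,z]$ is called *admissible for* $(y,z)$ if

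$$\Psi_\mu(x^+)\le\Psi_\mu(y),\qquad \nabla\Psi_\mu(x^+)^T(z-x^+)\ge-\mu^2 \tag{7}$$

**Algorithm 1: Accelerated Smoothing Conjugate Gradient Method**

(S.0) Choose $x_0\notin S$ and $m>0$. Set $\mu_0=\|H(x_0)\|/20$, $z_0=x_0$ and $k=0$.

(S.1) If $h_k\le10\mu_k$ or $\|g_k\|<m\mu_k^2$, restart: set $\mu_{k+1}=\mu_k/2$ and $x_{k+1}=z_{k+1}=x_k$, and go to (S.4).

(S.2) Compute $d_k$, $z_{k+1}$ and $y_k$ by Equations (4)–(6). Set $\mu_{k+1}=\mu_k$.

(S.3) Find an admissible point $x^+$ for $(x_k,z_{k+1})$. If $\Psi_{\mu_k}(x^+)\le\Psi_{\mu_k}(y_k)$, set $x_{k+1}=x^+$. Otherwise, let $x_{k+1}$ be an admissible point for $(y_k,z_{k+1})$.

(S.4) Increase $k$ by one and return to (S.1).

In practice, one stops when $\|H(x_k)\|\le\varepsilon$. We omit this test and study the infinite sequence. Let $\mathcal K$ be the set of restart indices, and call the other iterations *regular*. A *stage* is a maximal run of indices with the same $\mu_k$.

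**Remark 1.** Suppose that $\Psi_\mu$ is a strictly convex quadratic and that $x^+=x_k+t(z_{k+1}-x_k)$, $0<t<1$, is an exact minimizer on the segment. Then $\ell_{k+1}=(1-t)\ell_k=-g_k^Ts_{k+1}$. So Equation (4) is exactly the Dai–Yuan formula, and such steps reproduce the linear conjugate gradient method.

**Assumption 1.**

(i) $\|\tilde F(x,\mu)-\tilde F(x,\nu)\|\le|\mu-\nu|$ for all $x$ and all $\mu,\nu\ge0$.

(ii) For every ball $\Omega$ and every $\bar\mu>0$, there are $L,K\ge0$ such that

$$\|J_\mu(x)\|\le L,\qquad\|J_\mu(x)-J_\mu(y)\|\le\frac K\mu\|x-y\|\qquad(x,y\in\Omega,\ 0<\mu\le\bar\mu)$$

(iii) The level set $\mathcal L=\{x:\|H(x)\|\le24\mu_0\}$ is bounded.

The constant $1$ in (i) only fixes the scale of $\mu$. In contrast with [1], gradients for different values of $\mu$ are never compared. By (i),

$$\|H_\mu(x)-H_\nu(x)\|\le2|\mu-\nu| \tag{8}$$

In Lemmas 1–3, Assumption 1(ii) holds with constants $L,K$ for $\Omega$ and $\bar\mu$, and the smoothing parameter lies in $(0,\bar\mu]$.

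**Lemma 1.** Let $x,x+v\in\Omega$, $h=\|H_\mu(x)\|$ and $\Lambda\ge12(1+L^2)+2Kh/\mu$. Then

$$\|\nabla\Psi_\mu(x)\|^2\le6(1+L^2)h^2,\qquad\Psi_\mu(x+v)\le\Psi_\mu(x)+\nabla\Psi_\mu(x)^Tv+\frac\Lambda2\|v\|^2 \tag{9}$$

**Proof** Equation (2) gives $\|V_\mu(x)\|^2\le6(1+L^2)$, which proves the first inequality. Put $w=\tilde F(x+v,\mu)-\tilde F(x,\mu)$. Then $\|w\|\le L\|v\|$ and $\|w-J_\mu(x)v\|\le K\|v\|^2/(2\mu)$. Since $\nabla\psi$ is Lipschitz with constant $12$,

$$\Psi_\mu(x+v)\le\Psi_\mu(x)+H_\mu(x)^T(D_av+D_bw)+6(\|v\|^2+\|w\|^2)$$

As $\|D_b\|\le2$, replacing $w$ by $J_\mu(x)v$ in the middle term changes it by at most $Kh\|v\|^2/\mu$. This proves the second inequality. ∎

**Lemma 2.** Let $y,z\in\Omega$ and $\Lambda\ge12(1+L^2)+2K\|H_\mu(y)\|/\mu$. Bisection finds an admissible point for $(y,z)$ after testing the endpoints and at most $\log_2(1+\Lambda\|z-y\|^2/\mu^2)$ midpoints.

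**Proof** Let $q(t)=\Psi_\mu(y+t(z-y))$. The left side of the second inequality in Equation (7) is $(1-t)q'(t)$. Hence $t$ can be accepted if $q(t)\le q(0)$ and either $t=1$ or $q'(t)\ge-\mu^2$. If neither endpoint is accepted, then $[a,b]=[0,1]$ satisfies

$$q(a)\le q(0)<q(b),\qquad q'(a)<-\mu^2$$

A rejected midpoint $t$ replaces $b$ if $q(t)>q(0)$, and replaces $a$ otherwise. This preserves the displayed relations. Lemma 1, applied at the point corresponding to $a$, gives

$$0<q(b)-q(a)\le-\mu^2(b-a)+\frac\Lambda2\|z-y\|^2(b-a)^2$$

Thus $b-a>2\mu^2/(\Lambda\|z-y\|^2)$ throughout, and the bound follows. ∎

We always have $g_k^Ts_k\ge-\mu_k^2$. Indeed, $s_k=0$ at the start of a stage, and Equation (7) applies afterwards. At a regular iteration, $g_k\ne0$ and $h_k>10\mu_k$, so

$$\ell_k\ge h_k^2/4>25\mu_k^2,\qquad g_k^Ts_k+\ell_k>24\mu_k^2,\qquad g_k^Td_k=-\beta_k\ell_k<0 \tag{10}$$

Together with Lemma 2, this shows that Algorithm 1 is well defined.

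**Lemma 3.** Let $k$ be regular, $B(x_k,h_k)\subset\Omega$ and $\Lambda\ge12(1+L^2)+2Kh_k/\mu_k$. Then $\alpha_k\ge1/(2\Lambda)$ and

$$\Psi_{\mu_k}(x_k)-\Psi_{\mu_k}(x_{k+1})\ge\frac{\|g_k\|^2}{4\Lambda} \tag{11}$$

**Proof** If $0<\alpha\le1/\Lambda$, then Equation (9) gives $\alpha\|g_k\|\le h_k$ and shows that $\alpha$ satisfies Equation (6). By Equations (9) and (10), the first trial step is at least $1/(24(1+L^2))\ge1/(2\Lambda)$. Hence $\alpha_k\ge1/(2\Lambda)$. Finally, (S.3) ensures that $\Psi_{\mu_k}(x_{k+1})\le\Psi_{\mu_k}(y_k)$. ∎

**Theorem 1.** Suppose that Assumption 1 holds. Then $x_k\in\mathcal L$ for all $k$, the set $\mathcal K$ is infinite, and

$$\lim_{k\to\infty}\mu_k=0,\qquad\lim_{k\in\mathcal K,\,k\to\infty}\|\nabla\Psi_{\mu_k}(x_{k+1})\|=0 \tag{12}$$

The residuals $\|H(x_k)\|$ converge. Their limit is zero if every limit of $J_\mu(x)$, with $x\in\mathcal L$ and $\mu\downarrow0$, is a $P_0$-matrix.

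**Proof** A regular iteration decreases $h_k$. At a restart, Equation (8) gives $h_{k+1}\le h_k+\mu_k$. Hence $h_k+2\mu_k$ is nonincreasing. Since $h_0\le22\mu_0$, we obtain $\|H(x_k)\|\le h_k+2\mu_k\le24\mu_0$.

Take $\bar\mu=\mu_0$, and let $\Omega$ be a ball containing all points within distance $24\mu_0$ of $\mathcal L$. If $\mathcal K$ were finite, then $\mu_k$ would eventually equal some $\mu>0$. By Lemma 3, every later iteration would decrease $\Psi_\mu$ by at least $m^2\mu^4/(4\Lambda)$ for a fixed $\Lambda$. This is impossible, so $\mathcal K$ is infinite and $\mu_k\to0$. For $k\in\mathcal K$ we have $x_{k+1}=x_k$ and

$$\|g_k\|\le\max\{m\mu_k^2,\ 10\sqrt{6(1+L^2)}\,\mu_k\}$$

which proves Equation (12). The residuals have the same limit as $h_k+2\mu_k$.

The last claim follows from the usual $P_0$ argument (see [2]). Along a subsequence of $\mathcal K$, let $x_k\to\hat x$ and $J_{\mu_k}(x_k)\to J$. Then $p+J^Tq=0$, where $(p_i,q_i)=\nabla\psi(\hat x_i,F_i(\hat x))$. We have $p_iq_i>0$ if $H_i(\hat x)\ne0$, and $p_i=q_i=0$ otherwise. If $H(\hat x)\ne0$, then $q\ne0$ and $q_i(J^Tq)_i<0$ whenever $q_i\neq0$. This contradicts the $P_0$ property of $J^T$. ∎

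We now turn to the rate. For $\bar x\in S$, let $\pi(\bar x)$ be the smallest positive number among the $\bar x_i$ and $F_i(\bar x)$, with $\pi(\bar x)=\infty$ if there is none. Denote

$$r(x,\mu;\bar x)=\tilde F(x,\mu)-F(\bar x)-J_\mu(x)(x-\bar x)$$

**Lemma 4.** Let $x\in R^n$, $\mu>0$, $\bar x\in S$ and $h=\|H_\mu(x)\|$. Then

$$\nabla\Psi_\mu(x)^T(x-\bar x)\ge h\left(h-2\|r(x,\mu;\bar x)\|-\frac{2\big(\|x-\bar x\|^2+\|\tilde F(x,\mu)-F(\bar x)\|^2\big)}{\pi(\bar x)}\right) \tag{13}$$

**Proof** Put $u_i=(x_i,\tilde F_i(x,\mu))^T$, $\bar u_i=(\bar x_i,F_i(\bar x))^T$ and $e_i=-\nabla\varphi(u_i)^T\bar u_i$. The identity in Equation (2) gives

$$V_\mu(x)(x-\bar x)=H_\mu(x)+e-D_b\,r(x,\mu;\bar x)$$

If $\bar u_i=0$, then $e_i=0$. Otherwise $\bar u_i$ lies on a positive half-axis, so its entries sum to $\|\bar u_i\|\ge\pi(\bar x)$. For $u_i\ne0$, it follows that

$$0\le e_i=\frac{\|\bar u_i\|}2\left\|\frac{u_i}{\|u_i\|}-\frac{\bar u_i}{\|\bar u_i\|}\right\|^2\le\frac{2\|u_i-\bar u_i\|^2}{\|\bar u_i\|}$$

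For $u_i=0$ we have $e_i=\|\bar u_i\|$, and the same bound holds. Hence $\|e\|\le2\sum_i\|u_i-\bar u_i\|^2/\pi(\bar x)$. Taking the inner product of the first identity with $H_\mu(x)$ proves Equation (13). ∎

**Assumption 2.** The point $x^*\in S$ has the following properties.

(i) There is $\gamma>0$ such that $\gamma\,\mathrm{dist}(x,S)\le\|H(x)\|$ for all $x$ near $x^*$.

(ii) $\|r(x,\mu;\bar x)\|\le\mu+o(\|x-\bar x\|+\mu)$ as $x\to x^*$, $S\ni\bar x\to x^*$ and $\mu\downarrow0$.

(iii) If $x_i^*=F_i(x^*)=0$, then $\bar x_i=F_i(\bar x)=0$ for all $\bar x\in S$ near $x^*$.

If $x^*$ is isolated, then (iii) is automatic and (ii) is a semismoothness condition at $(x^*,0)$, of the kind used for smoothing Newton methods [6]. It is verified for common smoothing functions in Section 3. Condition (iii) also holds under strict complementarity.

Fix any $\rho_0>0$, let $L,K$ be the constants for $\Omega=B(x^*,\rho_0)$ and $\bar\mu=\rho_0$, and set

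$$\kappa=\frac{\sqrt{1+L^2+K}}\gamma,\qquad T=210\kappa+1$$

Algorithm 1 does not use $L$, $K$ or $\gamma$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, and that either

(a) $x^*$ is an accumulation point of $\{x_k\}_{k\in\mathcal K}$, or

(b) $x_0$ is sufficiently close to $x^*$.

Then $\{x_k\}$ converges to a solution $x^\infty$, and there is an index $k_0$ such that, for all $k\ge k_0$,

$$\|H(x_k)\|\le24\mu_k,\qquad\|x_k-x^\infty\|\le\frac{96\mu_k}\gamma,\qquad\mu_k\le2^{\,1-(k-k_0)/T}\mu_{k_0} \tag{14}$$

In case (a), $x^\infty=x^*$. In case (b), $k_0=0$. With the bisection of Lemma 2, each iteration $k\ge k_0$ uses $O(\log(2+\kappa))$ evaluations of $\Psi_{\mu_k}$ and its gradient.

**Proof** By Assumption 2(iii) and continuity, $\pi(\bar x)$ is bounded away from zero for $\bar x\in S$ near $x^*$. Also, $\|\tilde F(x,\mu)-F(\bar x)\|\le L\|x-\bar x\|+\mu$ on $\Omega$. Hence Lemma 4 and Assumption 2(ii) give $\rho\in(0,\rho_0]$ such that the error bound holds on $B(x^*,\rho)$ and

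$$\nabla\Psi_\mu(x)^T(x-\bar x)\ge h\Big(h-\frac52\mu-\frac\gamma{48}\|x-\bar x\|\Big),\qquad h=\|H_\mu(x)\| \tag{15}$$

for all $x\in B(x^*,\rho)$, $\bar x\in S\cap B(x^*,\rho)$ and $0<\mu\le\rho$.

*Step 1: restarts near $x^*$.* Let $\|x_k-x^*\|\le\rho/2$, $\mu_k\le\min\{\rho,\gamma/m\}$ and $h_k>10\mu_k$. A nearest solution $\bar x$ to $x_k$ lies in $B(x^*,\rho)$, and $\|x_k-\bar x\|\le(h_k+2\mu_k)/\gamma\le1.2h_k/\gamma$. Equation (15) gives $g_k^T(x_k-\bar x)\ge0.725h_k^2$. Therefore

$$\|g_k\|\ge\gamma h_k/2>m\mu_k^2 \tag{16}$$

So a restart in $B(x^*,\rho/2)$ with such a parameter occurs only when $h_k\le10\mu_k$. It is followed by $h_{k+1}\le11\mu_k=22\mu_{k+1}$.

Call a stage with first index $j$ *good* if

$$h_j\le22\mu_j,\qquad\mu_j\le\min\{\rho/44,\gamma/m\},\qquad\|x_j-x^*\|+96\mu_j/\gamma\le\rho/2 \tag{17}$$

In case (a), a good stage exists by the preceding paragraph and Theorem 1. In case (b), the first stage is good, because $h_0\le22\mu_0$ and $\mu_0\to0$ as $x_0\to x^*$. Let $k_0$ be the first index of the earliest good stage.

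*Step 2: a good stage stays in a small ball.* Consider a good stage with first index $j$ and parameter $\mu$. Let $\bar x$ be a nearest solution to $x_j$. Then $R:=\|x_j-\bar x\|\le24\mu/\gamma$, and $D:=B(\bar x,R)\subset B(x^*,\rho/2)$.

We show by induction that $x_k,z_k\in D$ throughout the stage. This holds for $k=j$. If it holds at a regular $k$, then $h_k\le22\mu$, and Equation (15) yields

$$g_k^T(x_k-\bar x)\ge h_k(h_k-3\mu)\ge h_k^2-66\mu^2\ge\ell_k$$

Consequently, $g_k^T(z_k-\bar x)\ge g_k^Ts_k+\ell_k=\|g_k\|^2/\beta_k$. Equations (5) and (10) now give

$$\|z_{k+1}-\bar x\|^2\le\|z_k-\bar x\|^2-\frac{\|g_k\|^2}{\beta_k^2}\le\|z_k-\bar x\|^2-\frac{576\mu^4}{\|g_k\|^2} \tag{18}$$

Since $\alpha_k\|g_k\|^2\le\ell_k$, we also have

$$\|y_k-\bar x\|^2\le\|x_k-\bar x\|^2-2\alpha_k\ell_k+\alpha_k^2\|g_k\|^2\le\|x_k-\bar x\|^2$$

Thus $z_{k+1},y_k\in D$, and $x_{k+1}\in D$ by convexity.

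*Step 3: a good stage is short.* Let $N$ be its number of regular iterations, and put $\Lambda=44(1+L^2+K)$. Lemma 3 applies because $h_k\le22\mu\le\rho/2$. Summing Equations (18) and (11) over the regular iterations gives

$$\sum_k\frac1{\|g_k\|^2}\le\frac{R^2}{576\mu^4}\le\frac1{\gamma^2\mu^2},\qquad\sum_k\|g_k\|^2\le4\Lambda\Psi_\mu(x_j)\le968\Lambda\mu^2$$

By the Cauchy–Schwarz inequality, $N^2\le968\Lambda/\gamma^2\le(210\kappa)^2$. Hence the stage has at most $T$ indices.

*Step 4: all later stages are good.* During the stage, the iterate moves by at most $2R\le48\mu/\gamma$. The restart reduces the term $96\mu/\gamma$ in Equation (17) by this same amount. Together with Step 1, this shows that the next stage is good.

By induction, for $k\ge k_0$ all later iterates lie within distance $48(\mu_k+\mu_k/2+\cdots)/\gamma=96\mu_k/\gamma$ of $x_k$. So $\{x_k\}$ converges. Moreover, $\|H(x_k)\|\le h_k+2\mu_k\le24\mu_k$, so the limit is a solution. Step 3 gives the last inequality in Equation (14).

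It remains to count evaluations. By Equation (16), the first Armijo trial step is at most $4/\gamma^2$, while $\alpha_k\ge1/(2\Lambda)$. The segments searched in (S.3) have length at most $48\mu/\gamma$. Since $\Lambda/\gamma^2=44\kappa^2$, the backtracking and, by Lemma 2, the bisections take $O(\log(2+\kappa))$ evaluations. ∎

Case (a) needs no closeness of the starting point. For example, if the $P_0$ condition of Theorem 1 holds and Assumption 2 holds at every solution, then (a) holds at some solution.

We next obtain linear convergence without Assumption 2, although without the explicit rate. For $f=\max_jf_j$ with at most $p$ smooth pieces, $p\ge2$, the exponential smoothing is

$$f^\tau=\tau\ln\sum_je^{f_j/\tau},\qquad\tau=\frac\mu{\sqrt n\,\ln p} \tag{19}$$

Put $\lambda_j=e^{(f_j(x)-f^\tau(x))/\tau}$ and $E=-\sum_j\lambda_j\ln\lambda_j\in[0,\ln p]$. Then $f^\tau=\sum_j\lambda_jf_j+\tau E$, $\nabla f^\tau=\sum_j\lambda_j\nabla f_j$ and $\partial f^\tau/\partial\tau=E$. With $\Delta_j=f(\bar x)-f_j(\bar x)$, we obtain for $C^2$ pieces

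$$f^\tau(x)-f(\bar x)-\nabla f^\tau(x)^T(x-\bar x)=\tau E-\sum_j\lambda_j\Delta_j+O(\|x-\bar x\|^2) \tag{20}$$

The last term is absent for affine pieces. If $f(x)-f_j(x)\ge\Delta_j/2>0$, then

$$\lambda_j\Delta_j\le\Delta_je^{-\Delta_j/(2\tau)}\le8\tau^2/\Delta_j \tag{21}$$

Recall that every piecewise affine function is a difference of two maxima of affine functions.

**Theorem 3.** Suppose that Assumption 1 holds and $\|H(x_k)\|\to0$. Then $\{x_k\}$ converges R-linearly to a solution in each of the following cases.

(a) Each $F_i$ is a difference of two maxima of affine functions, and both maxima are smoothed by Equation (19).

(b) Every limit of $V_\mu(x)$, as $\mu\downarrow0$ and $x$ tends to a solution, is nonsingular.

**Proof** We first show that there is $c>0$ such that

$$\|g_k\|\ge ch_k\quad\text{for all large }k\text{ with }h_k>10\mu_k \tag{22}$$

Otherwise, along a subsequence, $h_k>10\mu_k$, $\|g_k\|/h_k\to0$ and $x_k\to\hat x\in S$. In case (b), Equation (3) then produces a singular limit of $V_{\mu_k}(x_k)$, which is a contradiction.

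In case (a), let $\mathcal A$ be the finite family consisting of the coordinate functions and all differences of two affine pieces occurring in the same $F_i$. Pass to a subsequence along which, for each $a\in\mathcal A$, the ratio $|a(x_k)|/h_k$ is either bounded or tends to infinity. The functions with bounded ratio vanish at $\hat x$. Let $\bar x_k$ be the projection of $x_k$ onto their common zero set. This set is a fixed nonempty affine subspace, so $\|x_k-\bar x_k\|=O(h_k)$.

Let $G_k$ be the least nonzero value of $|a(\bar x_k)|$ over $a\in\mathcal A$, with $G_k=\infty$ if there is none. By construction, $G_k/h_k\to\infty$. Each number $\min\{(\bar x_k)_i,F_i(\bar x_k)\}$ is the value at $\bar x_k$ of a member of $\mathcal A$. It is also $O(h_k)$, by Equation (2) and $\|H(\bar x_k)\|=O(h_k)$. Hence it is zero for large $k$. Thus $\bar x_k\in S$ and $\pi(\bar x_k)\ge G_k$.

Every nonzero gap $\Delta_j$ at $\bar x_k$ is at least $G_k$, so Equation (21) applies to it for large $k$. The two terms $\tau E$ belonging to one component differ by at most $\mu_k/\sqrt n$. Equation (20) therefore gives $\|r(x_k,\mu_k;\bar x_k)\|\le\mu_k+o(h_k)$. By Lemma 4,

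$$g_k^T(x_k-\bar x_k)\ge h_k\big(h_k-2\mu_k-o(h_k)\big)\ge h_k^2/2$$

Since $\|x_k-\bar x_k\|=O(h_k)$, this contradicts $\|g_k\|/h_k\to0$. Equation (22) is proved.

By Equation (22) and $\mu_k\to0$, every late stage ends with $h_k\le10\mu_k$, and so the next one starts with $h_k\le22\mu_k$. Take $L,K$ as in the proof of Theorem 1, and let $\Lambda=44(1+L^2+K)$. By Lemma 3, each regular iteration of a late stage decreases $\Psi_\mu$ by at least $25c^2\mu^2/\Lambda$. Such a stage thus has at most $N=10\Lambda/c^2$ regular iterations, and $\mu_k\to0$ R-linearly.

Finally, Equations (4) and (5) show that $z_{k+1}-x_k$ is the component of $s_k$ orthogonal to $g_k$, minus $\ell_kg_k/\|g_k\|^2$. Also, $\|y_k-x_k\|\le\ell_k/\|g_k\|\le22\mu_k/c$. The point $x_{k+1}$ lies in the triangle with vertices $x_k,y_k,z_{k+1}$. Hence

$$\max\{\|x_{k+1}-x_k\|,\|s_{k+1}\|\}\le\|s_k\|+44\mu_k/c$$

Since $s_k=0$ at the start of a stage, we get $\|x_{k+1}-x_k\|\le44N\mu_k/c$ for all large $k$. The claim follows. ∎

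Case (a) places no condition on the solution set. Gradient inequalities of this type are known for unsmoothed piecewise linear-quadratic models (see [20]), whereas Equation (22) holds as the smoothing parameter varies. Case (b) does not require semismoothness.

## 3. Examples and a Lower Bound

In this section, we verify the assumptions for several classes of problems and then show that the rate in Theorem 2 is optimal in $\kappa$.

**Example 1.** Let $F$ be twice continuously differentiable, and take $\tilde F=F$. Assumptions 1(i), 1(ii) and 2(ii) hold, and $K\to0$ as $\rho_0\to0$. So Theorem 2 gives a rate that depends only on $\sqrt{1+L^2}/\gamma$, even at an isolated degenerate solution. For a linear complementarity problem with a $P_0$-matrix and bounded $\mathcal L$, Theorems 1 and 3(a) give R-linear convergence with no further condition.

**Example 2.** Let $F$ be globally Lipschitz with constant $L>0$, and let $\omega$ be a smooth probability density supported in the unit ball. Set

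$$\tilde F(x,\mu)=\int F(y)\,\omega(u)\,du,\qquad y=x-\mu u/L$$

Assumptions 1(i) and 1(ii) hold with $K=L^2\int\|\nabla\omega\|$. Moreover,

$$r(x,\mu;x^*)=\int\big[F(y)-F(x^*)-F'(y)(y-x^*)+F'(y)(y-x)\big]\,\omega(u)\,du$$

The last term in the bracket has norm at most $\mu$. If $F$ is semismooth at $x^*$, the other terms sum to $o(\|y-x^*\|)$. Hence Assumption 2(ii) holds at every isolated solution where $F$ is semismooth.

**Example 3.** Let each $F_i$ be a difference of two maxima of $C^2$ functions, smoothed by Equation (19). This class contains the mappings tested in [1]. Assumption 1(i) follows from $\partial f^\tau/\partial\tau=E$. Assumption 1(ii) holds because, on a ball, $\nabla f^\tau=O(1)$ and $\nabla^2f^\tau=O(1+1/\tau)$. Equations (20) and (21) give Assumption 2(ii) at every isolated solution.

Here $K$ can depend on $n$. For $F(x)=|Ax+b|$, taken componentwise, one can use $L=\|A\|$ and $K=\sqrt n\,\|A\|^2$. Then $\kappa=O\big((1+n^{1/4}\|A\|)/\gamma\big)$.

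**Example 4.** Let $n=2$, $x^*=(1,1)^T$, $w=x-x^*$ and

$$F_1(x)=F_2(x)=\min\{|w_1|+2|w_2|,\ 2|w_1|+|w_2|\}$$

This mapping is piecewise affine. Since $F_i(x)\ge\|w\|$, Equation (2) shows that $x^*$ is an isolated solution and that the error bound holds with $\gamma=1/2$. So Assumption 2 holds by Example 3.

However, every generalized Jacobian of $H$ at $x^*$ has two equal rows and is singular. Also, the values of $\|H\|/\sqrt2$ at $w=(t,0)$, $(0,t)$ and $(t/2,t/2)$ are $t$, $t$ and $3t/2$, up to $O(t^2)$. Hence $\Psi_0$ is not quasiconvex in any neighborhood of $x^*$.

The lower bound adapts Nemirovski's argument for linear equations [21]. For affine $F$ with matrix $M$, a *query* returns one of $F(v)$, $Mv$ and $M^Tv$ for a chosen vector $v$. An iteration of Algorithm 1 needs only a bounded number of queries, because $F(x_k)$, $Mg_k$ and $Ms_k$ determine all the values and directional derivatives used in its line searches.

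**Theorem 4.** Let $\kappa\ge12$, $N\ge1$, $n\ge3N+3$ and $x_0=(1,\dots,1)^T$. For every deterministic method that makes $N$ queries, there is an affine $F$ with a unique solution $x^*$ such that the following hold.

(a) Assumptions 1 and 2 hold with $\tilde F=F$ and $\sqrt{1+L^2+K}/\gamma=\kappa$, and Equation (14) holds with $k_0=0$.

(b) The output $x$ of the method satisfies

$$\|x-x^*\|\ge\frac1{\sqrt2}\Big(1-\frac6\kappa\Big)^{N+1}\|x_0-x^*\|$$

**Proof** Let $\theta=1-4\sqrt2/\kappa\ge1-6/\kappa$. For orthonormal vectors $u_1,\dots,u_{2N+2}$ and $t>0$, set

$$M=\frac12\Big(I-\theta\sum_{i=1}^{2N+1}u_{i+1}u_i^T\Big),\qquad x^*=x_0+t\sum_{i=1}^{2N+2}\theta^{i-1}u_i$$

$$F(x)=M(x-x^*)=M(x-x_0)-\frac t2u_1$$

Then $\|M\|\le1$ and $v^TMv\ge\frac{1-\theta}2\|v\|^2$. If $t\le(1-\theta)/2$, all entries of $x^*$ are at least $1/2$, so $x^*$ is a solution. Positive definiteness implies that it is unique and that the level sets of $\|H\|$ are bounded (see [2]).

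For $\|x-x^*\|\le1/4$ we have $\min\{x_i,F_i(x)\}=F_i(x)$. Thus Equation (2) gives the error bound with $\gamma=(1-\theta)/4$. With $L=1$ and $K=0$, the condition number equals $\kappa$. Since $r=0$ and $\pi(x^*)\ge1/2$, the radius $\rho$ in Equation (15) can be chosen independently of $t$ and the $u_i$. Fix $t$ so small that Equation (17) holds at $j=0$ for every choice of the $u_i$. This proves (a).

We now choose the $u_i$ adaptively, starting from any unit vector $u_1$. Let $v_i$ be the vector of the $i$th query, with $x_0$ subtracted if $F$ is evaluated. Choose $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and $v_1,\dots,v_i$. All later $u_l$ will also be orthogonal to $v_i$, so the answer to this query depends only on $u_1,\dots,u_{i+1}$.

After $N$ queries, put $v_{N+1}=x-x_0$. Choose the orthonormal vectors $u_{N+2},\dots,u_{2N+2}$ orthogonal to $u_1,\dots,u_{N+1}$ and $v_1,\dots,v_{N+1}$. This is possible because $n\ge3N+3$. Then

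$$\|x-x^*\|^2\ge t^2\sum_{i=N+2}^{2N+2}\theta^{2(i-1)}\ge\frac12\theta^{2(N+1)}\|x_0-x^*\|^2$$

which proves (b). ∎

Hence no dimension-independent bound for such methods can have a contraction factor better than $1-O(1/\kappa)$ per query. Equation (14) attains this order.

## 4. Conclusions

We have strengthened the subsequential stationarity theorem of [1], for a modified Dai–Yuan method, to convergence of the whole sequence at a linear rate under Assumptions 1 and 2. The rate is optimal in $\kappa$ among dimension-independent bounds for deterministic first-order methods. With exponential smoothing, piecewise affine problems need no regularity condition for R-linear convergence once the residual tends to zero.

The optimal rate is local, and for general $F$ we do not bound the length of the initial phase. The line searches cost an additional factor $O(\log(2+\kappa))$ in function and gradient evaluations. Our lower bound uses $K=0$, so it does not decide whether the dependence on $K$ is necessary. This question and a numerical study of the method are left for future work.
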